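# The Private Capacity of Undirected Networks against $f$ Passive Colluding Agents, up to a Factor $\mathrm{poly}(f,\log n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that learn privately on a network must exchange secrets, often with agents that are not their neighbors. We ask at what rates many pairs can do so simultaneously when any $f$ of the $n$ agents may pool their observations. The agents follow a protocol with a fixed schedule and share no keys in advance. For every undirected network, with arbitrary degrees, link capacities and communicating pairs, we show that one cut condition determines the information-theoretic capacity region up to a factor polynomial in $f$ and $\log n$. Secret sharing over disjoint paths is optimal up to this factor, even against interactive, nonlinear protocols with error and leakage up to $1/6$. The proof includes an approximate max-flow min-cut theorem for multicommodity flows on $f+1$ vertex-disjoint paths. As an application, we determine the bandwidth needed to make the fusion step of distributed gradient descent private, up to a factor polynomial in $f$, $\log n$ and the maximum degree.

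## I. Introduction

In distributed optimization, agents minimize a sum of local objective functions by repeatedly combining the estimates of their neighbors. These estimates carry information about private data. Gade and Vaidya [1] proposed to mask them with correlated noise that cancels, so that every execution converges to an optimum. For their function sharing algorithm and polynomial objectives, they proved privacy against $f$ colluding agents when the vertex connectivity is at least $f+1$.

Connectivity tells us whether a secret can cross the network. It does not tell us how many secrets can cross at once. This matters for iterative algorithms, where noise that cancels at each receiver requires a steady supply of secrets between non-adjacent agents.

One might guess that it suffices to be able to route the traffic around each coalition separately. This is false. Take a cycle with unit capacities, let $f=1$, and let the two neighbors of every agent exchange a secret. After any one agent is removed, the remaining traffic can be routed at a constant rate. Yet Theorem 1 limits the private rate to $O(\log n/n)$.

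The correct condition lets every pair face its own coalition. A set $Z$ of links *exposes* a pair if, once $Z$ is deleted, at most $f$ other agents separate the pair. The total rate of the exposed pairs should not exceed the capacity of $Z$. Our contributions are the following.

- We prove that this condition, up to a factor $O(f^2\log n)$, is necessary for all protocols in our model. The proof rests on an information inequality for tree decompositions.
- We prove that the condition, up to a factor $O(f^7\log^{16}n)$, is sufficient for exact and perfectly private routing. We need no degree bound, no uniformity of capacities and no spare connectivity.
- We characterize the bandwidth of private information fusion. Over $\kappa$-connected networks of diameter $d$, with $\kappa>f$ and with $f$ and a degree bound of at least $3f$ fixed, the worst-case overhead is $d^{\max(0,\,f+1-\lceil\kappa/2\rceil)}$ up to factors polylogarithmic in $n$.

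**Related Work:** Splitting one message over disjoint paths, and the connectivity this requires, are classical [2]. Secure network coding [3] treats a single source and wiretapped links. Recent work on private neighborhood sums [4], [5] assumes that keys have already been distributed, whereas we count the cost of producing them.

Parter and Yogev [6] make distributed algorithms private against one agent with round overhead $\tilde O(d\cdot\mathrm{poly}(\Delta))$, where $\Delta$ is the maximum degree. Against $f$ wiretapped links, general compilers have overhead $d^{\Theta(f)}$, and other bounds are known at edge connectivity somewhat above $2f$ [7], [8]. A threshold at $2f$ also appears for light fault-tolerant spanners [9].

Without privacy, flows and cuts agree within $O(\log n)$ [10], [11]. For flows on $k$ disjoint paths, polylogarithmic gaps are known for $k=2$ [12], [13] and for three edge-disjoint paths [14]. The single-source bound of [15] is exponential in $k$. For larger $k$, the multicommodity cut algorithms of [16], [17] either assume uniform costs or relax the connectivity. To our knowledge, no published bound is polynomial in $k$ and $\log n$ for general capacities.

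We borrow several techniques. The sampling and uncrossing in Claim 1 adapt [18]–[20]. Lemma 1 is a length-sensitive version of unbreakable decompositions [21], and Claim 2 follows the carving step of [22]. Lemma 2 uses the determinantal description of linkages [23], in the spirit of [24]. Lemma 4 extends the fact that public discussion cannot increase the conditional mutual information of two parties [25], [26]. Gomory–Hu trees were applied to multiroute cuts in [16].

## II. Notation and Problem Formulation

The network is a simple undirected graph $G=(V,E)$ with $n\ge3$ agents. Link $e$ has capacity $c_e>0$, shared by its two directions, and $c(Z)=\sum_{e\in Z}c_e$. Throughout,
$$f\ge1,\qquad k=f+1,\qquad h=\lceil\log_2n\rceil .$$
All constants in $O(\cdot)$ are absolute. The *neighbors* of a set of agents are the adjacent agents outside it.

**Assumption 1 (Protocols).** Agents know $G$ and have independent private random strings. The order, links and lengths of the transmissions are fixed in advance. Each transmission is an arbitrary function of what its sender has seen, and is observed only by the two ends of its link.

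**Assumption 2 (Adversary).** A *coalition* is a fixed set $A$ of at most $f$ agents. Its members follow the protocol and have unlimited computing power. Its *view* consists of their inputs, random strings and transmissions, sent and received.

A *demand* is a pair $(u_i,v_i)$ of distinct agents with a rate $r_i\ge0$.

**Problem 1.** Given finitely many demands and a block length $T$, deliver a message of $\lfloor r_iT\rfloor$ bits from each $u_i$ to $v_i$, using at most $c_eT$ bits on each link $e$, so that:

1. For every choice of messages, all are decoded correctly with probability at least $1-\epsilon$.
2. For every coalition $A$, two choices of messages that agree on all demands with an end in $A$ give views at total variation distance at most $\epsilon$.

The *private capacity region* $\mathcal C_\epsilon$ is the closure of the set of rate vectors for which Problem 1 is solvable for arbitrarily large $T$.

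**Definition 1.** A set $Z\subseteq E$ *exposes* $(u,v)$ if some $A\subseteq V\setminus\{u,v\}$ with $|A|\le f$ separates $u$ from $v$ in $G-Z$. The *cut region* $\mathcal P$ consists of the vectors $r\ge0$ such that
$$\sum_{i:\ Z\text{ exposes }(u_i,v_i)}r_i\ \le\ c(Z)\qquad\text{for every }Z\subseteq E. \tag{1}$$

Our second problem is the information fusion step of distributed gradient descent (DGD). Values are fixed-point vectors in $\mathbb A=(\mathbb Z/2^b\mathbb Z)^D$, so each has $T=bD$ bits.

**Problem 2.** Each agent $i$ holds a value $x^{i,j}\in\mathbb A$ for each neighbor $j$. In every execution, each $j$ must output $\sum_i x^{i,j}$. The distribution of a coalition's view must depend only on its own inputs and outputs.

The *overhead* $\beta(G)$ is the lower limit, as $T\to\infty$, of the least achievable maximum link load divided by $T$. Without privacy, overhead 2 suffices.

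## III. Distributed Algorithms

### A. Share Routing

A *route* for $(u,v)$ is either the link $uv$ or a set of $k$ internally vertex-disjoint $u$–$v$ paths. By Menger's theorem, $Z$ exposes $(u,v)$ exactly when $G-Z$ contains no route.

A *routing* divides each rate $r_i$ among routes for $(u_i,v_i)$, so that the routes through any link $e$ have total rate at most $c_e$. Given a routing, we apply the method of [2] to every route.

**Algorithm 1 (Share Routing).**

1. Agent $u_i$ divides its message into blocks, in proportion to the rates of its routes.
2. A block assigned to a direct link is sent as it is.
3. Any other block is split into $k$ fresh random shares whose XOR is the block. One share is sent on each path.
4. Agent $v_i$ recombines the shares.

Decoding is exact. A coalition containing neither end of a demand misses a path of each of its routes, so the shares it sees are independent and uniform. Rounding the block sizes loses a number of bits that is bounded as $T$ grows. Hence every vector that has a routing lies in $\mathcal C_0$.

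### B. RSS-RB Algorithm

The randomized state sharing (RSS) algorithms of [1] balance the noise over the network or at each sender. We balance it at each receiver (RB).

**Algorithm 2 (RSS-RB, one fusion step).**

1. For every $j$ and every pair $u<v$ of its neighbors, $u$ draws a uniform $s_j^{u,v}\in\mathbb A$ and delivers it to $v$ by Algorithm 1. Put $s_j^{v,u}=-s_j^{u,v}$.
2. Each neighbor $i$ of $j$ sends $x^{i,j}+\sum_{v}s_j^{i,v}$ to $j$.
3. Agent $j$ adds the received values.

The noise cancels at $j$. If $x^{i,j}$ encodes the weighted estimate of agent $i$, the iterates are exactly those of noiseless fixed-point DGD.

In Step 1, a coalition $A$ learns nothing about the noise of pairs outside $A$. For $j\in A$, this noise makes the values sent by the neighbors outside $A$ uniform subject to their sum. The coalition can compute that sum from its outputs, inputs and own noise. For $j\notin A$, it sees only its own transmissions in Step 2. Thus Algorithm 2 solves Problem 2.

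## IV. Main Results

**Theorem 1.** Under Assumptions 1 and 2, there is $\gamma=O(k^7h^{16})$ such that, for every network and every list of demands,
$$\gamma^{-1}\mathcal P\ \subseteq\ \mathcal C_0\ \subseteq\ \mathcal C_{1/6}\ \subseteq\ 264\,k^2h\cdot\mathcal P .$$
Algorithm 1 attains the first inclusion.

Interaction, coding across demands, reuse of keys, and error and leakage up to $1/6$ therefore gain at most a factor $\mathrm{poly}(f,\log n)$ over Algorithm 1. The first inclusion comes from the following combinatorial theorem.

**Theorem 2.** If $r$ has a routing, then $r\in\mathcal P$. If $r\in\mathcal P$, then $r/\gamma$ has a routing.

Theorem 2 is proved in Section V, and the last inclusion of Theorem 1 in Section VI.

**Convergence-Privacy Trade-off:** RSS-RB leaves the number of iterations unchanged, so the price of privacy is the bandwidth of each iteration. Define
$$\sigma(G)=\max_{\emptyset\ne Z\subseteq E}\frac{|\{j:\ Z\text{ exposes some pair of neighbors of }j\}|}{|Z|}.$$

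**Theorem 3.** If $G$ is $(f+1)$-vertex-connected with maximum degree $\Delta$, then
$$\frac{\sigma(G)}{264k^2h}-2\ \le\ \beta(G)\ \le\ \gamma\Delta^2\sigma(G)+2 .$$

**Theorem 4.** Let $\kappa\ge f+1$ and $\eta=\max(0,\,f+1-\lceil\kappa/2\rceil)$.

- (a) Every $\kappa$-vertex-connected network with diameter $d$ and maximum degree $\Delta$ has $\beta(G)=O(\gamma k^3h\Delta^2)\,(3k\Delta d)^\eta$.
- (b) If $\eta\ge1$, then for every integer $L\ge3$ there is a $\kappa$-vertex-connected network with $\Delta<3f$, $d\le2\eta L$ and $n\le2fL^\eta$ for which $\beta(G)\ge(L^\eta-1)/(264k^3h)-2$.

For fixed $f$ and $\Delta$, connectivity $2f+1$ thus guarantees polylogarithmic overhead. At the connectivity $f+1$ used in [1], the overhead can be $\Omega(n/\log n)$, even with diameter $O(n^{1/\lfloor(f+1)/2\rfloor})$.

## V. Performance Analysis

We prove Theorem 2 by duality. Fix link lengths $w_e\ge0$ and a scale $R>0$. A path is *short* if its length is at most $R$. The length of a route is the total length of its links. For a set of links or a subgraph $F$, put $\operatorname{vol}(F)=\sum_{e\in F}c_ew_e$. Disjoint paths are vertex-disjoint unless stated otherwise.

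The first lemma finds a well-connected core to which everything else attaches at few agents.

**Lemma 1.** Put $q=32kh$. There is an integer $\Lambda=O(kh^6)$ with the following property. Every subgraph $H$ of $G$ has a link set $Z$ with $c(Z)=O(h^4)\operatorname{vol}(H)/R$ and a *core* $X\subseteq V(H)$ such that:

- (a) Each component of $H-Z-X$ has at most $|V(H)|/2$ agents and at most $q$ neighbors in $H-Z$.
- (b) Any two disjoint $\Lambda$-element subsets of $X$ are joined in $H$ by $k$ disjoint short paths.

The second lemma handles a piece with few neighbors. Let $C$ and $N$ be disjoint sets of agents. Let $F$ be a set of links, each with one end in $C$ and the other in $C\cup N$. Replace $N$ by an entry copy and an exit copy, each with the same links to $C$. A set $P$ of entries and an equally large set $P'$ of exits are *linked in $F$* if $F$ contains $|P|$ disjoint paths from $P$ to $P'$ with interiors in $C$.

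**Lemma 2.** There is $Z\subseteq F$ with $c(Z)\le2|N|^3\operatorname{vol}(F)/R$ such that every pair $(P,P')$ linked in $F\setminus Z$ is linked there by short paths.

The cost is polynomial in $|N|$, although there are exponentially many pairs. Lemmas 1 and 2 are proved in Appendices B and C.

**Lemma 3.** There is $Z\subseteq E$ with $c(Z)=O(k^3h^7)\operatorname{vol}(G)/R$ such that every pair not exposed by $Z$ has a route in $G$ of length $O(k^4h^8)R$.

*Proof.* **Construction of $Z$.** Apply Lemma 1 to $G$, and recursively to the components in (a). This gives a tree of *clusters* of depth at most $h$, whose cores partition $V$. Let $Z_0$ be the set of all deleted links. Clusters of equal depth are disjoint, so $c(Z_0)=O(h^5)\operatorname{vol}(G)/R$.

In $G-Z_0$, the neighbors of a cluster $C$ lie in the cores of its proper ancestors, at most $q$ in each. So $C$ has at most $qh$ neighbors. Apply Lemma 2 separately to each $C$, with $F$ the set of links of $G-Z_0$ that touch $C$. These sets are disjoint for clusters of equal depth, so the total cost is $O((qh)^3h)\operatorname{vol}(G)/R$.

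Let $Z$ consist of $Z_0$, the links removed by Lemma 2, and all links longer than $R$. The last group has capacity at most $\operatorname{vol}(G)/R$. This proves the bound on $c(Z)$.

**Shortening within clusters.** Suppose $Z$ does not expose $(u,v)$. If $G-Z$ contains the link $uv$, we are done. Otherwise take $k$ internally disjoint paths in $G-Z$, oriented from $u$ to $v$.

Call a cluster *relevant* if it contains $u$, $v$, or an agent next to $u$ or $v$ on these paths. There are $m=O(kh)$ relevant clusters. Call the agents in their cores *relevant* too. The other agents are partitioned into maximal irrelevant clusters, whose neighbors in $G-Z_0$ are all relevant.

The passages of our paths through such a cluster link a set of entries to a set of exits. Neither $u$ nor $v$ is an entry or exit, so the entries are distinct and so are the exits. By Lemma 2 we can replace these passages by disjoint short ones with the same entries and exits. Do this in every maximal irrelevant cluster.

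The pairing of entries and exits may change. However, every agent other than $u,v$ still has equal in-degree and out-degree, at most one. We therefore still have $k$ internally disjoint $u$–$v$ paths. On them, consecutive relevant agents are joined by short segments.

**Shortening across cores.** Take one of the new paths. Divide it into consecutive disjoint *blocks*, each starting and ending at a relevant agent and containing $m\Lambda$ relevant agents. The last block may have fewer. Color each full block by a core from which it has at least $\Lambda$ agents. An incomplete block gets its own color.

Start at the first block. Jump to the last block of the same color, if that is a different block. Step to the next block along the path, and repeat until the path ends. Keep the visited blocks and the segments used for stepping. For each jump, also keep the $k$ disjoint short paths between the two blocks given by Lemma 1(b).

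At most $2(m+1)$ blocks are visited. Over all $k$ paths, the kept subgraph has length
$$O\big(k(m^2\Lambda+mk)\big)R=O(k^4h^8)R .$$
A coalition not containing $u,v$ misses one of the $k$ paths. It also misses one of the $k$ connections at each jump of that path. So it does not separate $u$ from $v$ in the kept subgraph, which therefore contains a route. ∎

**Proof of Theorem 2:** Every route of a pair exposed by $Z$ uses a link of $Z$. This gives the first statement.

Let $r\in\mathcal P$, and discard demands of rate zero. By (1) with $Z=\emptyset$, every remaining demand has a route. Let $\rho_i(w)$ be the least length of a route for demand $i$. By linear programming duality, $r/\gamma$ has a routing if
$$\sum_ir_i\rho_i(w)\le\gamma\sum_ec_ew_e\qquad\text{for all }w\ge0. \tag{2}$$

For $\lambda>0$, set $w_e^\lambda=0$ if $w_e<\lambda/(4n)$, and $w_e^\lambda=\min(w_e,\lambda)$ otherwise. A route has at most $2n$ links. Hence a route of $w^\lambda$-length at most $\lambda/2$ has $w$-length at most $\lambda$.

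Apply Lemma 3 to $w^\lambda$, choosing $R$ so that its length bound equals $\lambda/2$. The resulting set exposes every demand with $\rho_i(w)>\lambda$. By (1),
$$\sum_{i:\ \rho_i(w)>\lambda}r_i\ \le\ O(k^7h^{15})\sum_e\frac{c_ew_e^\lambda}{\lambda}.$$
Integrate over $\lambda>0$. The left side gives $\sum_ir_i\rho_i(w)$, and $\int_0^\infty w_e^\lambda\,d\lambda/\lambda=w_e(1+\ln4n)$. This proves (2). ∎

## VI. Privacy with Arbitrary Protocols

Fix a protocol with independent uniform messages. For the analysis only, give the two ends of each link an independent uniform pad as long as the traffic on that link. Encrypt every transmission with fresh pad bits and announce the ciphertext to everyone.

Let $Y_a$ consist of agent $a$'s input messages, random string and pads, and write $Y_S=(Y_a)_{a\in S}$. Each ciphertext is a function of its sender's $Y_a$ and the earlier ciphertexts.

The complete list $\Pi$ of ciphertexts is uniform and independent of the original execution. The pair $(Y_S,\Pi)$ is equivalent to the original view of $S$ together with $\Pi$. So the announcements do not affect privacy.

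A *tree decomposition* of a graph assigns a bag $W_t$ of agents to each node $t$ of a tree. The bags containing any given agent form a nonempty subtree, and the ends of each link share a bag. The *separator* of a tree edge $e=tt'$ is $S_e=W_t\cap W_{t'}$.

**Lemma 4.** For every $Z\subseteq E$ and every tree decomposition of $G-Z$,
$$\sum_{e=tt'}I(Y_{W_t};Y_{W_{t'}}\mid Y_{S_e},\Pi)\ \le\ 2c(Z)T .$$

An ordinary cut argument bounds each term by $c(Z)T$. The lemma says that all the separators share a single budget.

*Proof.* Let $\Xi$ be the pads of the links in $Z$. For a tree edge $e$, let $V_1,V_2$ be the unions of the bags on its two sides. For every prefix $\pi$ of $\Pi$,
$$Y_{V_1}\text{ and }Y_{V_2}\text{ are independent given }(Y_{S_e},\Xi,\pi). \tag{3}$$
This holds initially, since every link from $V_1\setminus S_e$ to $V_2\setminus S_e$ is in $Z$. Each announcement is a function of one side and the past, so conditioning on it preserves (3).

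Consider the potential
$$\Psi(\pi)=\sum_tI(\Xi;Y_{W_t}\mid\pi)-\sum_eI(\Xi;Y_{S_e}\mid\pi).$$
Initially, the pad of a link $ab\in Z$ is counted once for each node, and minus once for each edge, in the union of the subtrees of $a$ and $b$. This union is a forest with at most two components. Hence $\Psi\le2c(Z)T$ initially.

Let $M$ be the next ciphertext. For any $Y$, the chain rule gives
$$I(\Xi;Y\mid\pi,M)-I(\Xi;Y\mid\pi)=I(\Xi;M\mid Y,\pi)-I(\Xi;M\mid\pi).$$
Root the tree at a bag containing the sender, and let $e(t)$ be the parent edge of $t$. The root bag and $\pi$ determine $M$. So the change in $\Psi$ is
$$-I(\Xi;M\mid\pi)+\sum_{t\ne\text{root}}\Big[I(\Xi;M\mid Y_{W_t},\pi)-I(\Xi;M\mid Y_{S_{e(t)}},\pi)\Big].$$
Each bracket is nonpositive, because
$$I(\Xi;M\mid Y_{W_t},\pi)\le I(\Xi,Y_{W_t};M\mid Y_{S_{e(t)}},\pi)=I(\Xi;M\mid Y_{S_{e(t)}},\pi),$$
where the equality uses (3). Thus $\Psi$ never increases.

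At the end, with any root,
$$\Psi(\Pi)\ge\sum_{t\ne\text{root}}I(\Xi;Y_{W_t}\mid Y_{S_{e(t)}},\Pi).$$
By (3) and data processing, each term is at least the corresponding term in the lemma. ∎

The coalitions that separate different pairs may cross each other. The next lemma, proved in Appendix D, arranges enough of them in one tree. An agent is *exclusive* to a bag if it lies in that bag and no other.

**Lemma 5.** Consider any weighted family of pairs exposed by $Z$. There is a tree decomposition of $G-Z$ with separators of size at most $f$, and a subfamily with at least a $1/(66k^2h)$ fraction of the weight, such that:

- The ends of each selected pair are exclusive to two adjacent bags.
- Every tree edge arises in this way from a selected pair.

**Proof of Theorem 1:** Only the last inclusion remains. Fix $Z$, and apply Lemma 5 to the demands it exposes, weighted by their rates. For a tree edge $e=tt'$, let $K$ be the concatenation of the messages of its selected pairs, and let $\ell$ be its length. Put $U=(Y_{S_e},\Pi)$.

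None of these pairs has an end in the coalition $S_e$. By privacy, $(K,U)$ is within distance $\epsilon$ of the product of its marginals. We can therefore couple $K$ with a uniform $K'$ independent of $U$ so that $\Pr[K\ne K']\le\epsilon$. Fano's inequality gives
$$H(K\mid U)\ge H(K'\mid U)-H(K'\mid K)\ge(1-\epsilon)\ell-1 .$$

Each of the two bags contains one end of every pair in question. So each, given $\Pi$, recovers $K$ with error at most $\epsilon$. Using Fano's inequality twice more,
$$I(Y_{W_t};Y_{W_{t'}}\mid U)\ge H(K\mid U)-H(K\mid Y_{W_t},U)-H(K\mid Y_{W_{t'}},U)\ge(1-3\epsilon)\ell-3 .$$

Take $\epsilon=1/6$, sum over $e$, apply Lemma 4 and let $T\to\infty$. The selected demands have total rate at most $4c(Z)$. Hence the exposed demands have total rate at most $264k^2h\,c(Z)$. ∎

**Proof of Theorem 3:** Step 1 of Algorithm 2 has fewer than $\Delta^2$ unit demands for each $j$. The empty set exposes none of them, by connectivity. So they satisfy (1) with all capacities equal to $\Delta^2\sigma$. Theorem 2 gives the upper bound, with 2 added for Step 2.

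For the lower bound, let $Z$ attain $\sigma$. For each $j$ counted by $Z$, choose an exposed pair $(u_j,v_j)$ of its neighbors. Run any fusion protocol with $x^{u_j,j}$ a message, $x^{v_j,j}$ uniform, and all other inputs zero. Then let $j$ send its output to $v_j$, who recovers the message. This adds at most 2 to the overhead.

The resulting protocol solves Problem 1 with $\epsilon=0$. Indeed, if neither $u_j$ nor $v_j$ is in a coalition, a change of the message can be offset in the uniform value without changing any output or any input of the coalition. Theorem 1 now gives $\sigma|Z|\le264k^2h(\beta+2)|Z|$. ∎

Theorem 4 is proved in Appendix E.

## VII. Conclusion

Condition (1) is the quantitative form of the connectivity condition in [1]. It determines the private capacity region of every undirected network within $\mathrm{poly}(f,\log n)$, and it yields the bandwidth of private fusion.

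The exponents are not optimized, and the results concern throughput rather than delay. Problem 2 protects only what the fused values do not reveal, and those values may themselves say something about the objective functions. We leave open active adversaries, and the removal of the degree factor from Theorem 3.

## Appendix

### A. Soft Cuts

A *soft cut* $\phi$ of scale $R$ assigns to each agent $a$ an interval $[\phi^-(a),\phi^+(a)]\subseteq[0,1]$ such that
$$\phi^-(a)\le\phi^+(b)+w_{ab}/R$$
for both orientations of every link $ab$. Its *order* is $|\phi|=\sum_a(\phi^+(a)-\phi^-(a))$. We use three operations.

- **Thresholding** at $\theta\in[0,1)$ divides the agents into an inside $\{\phi^->\theta\}$, an outside $\{\phi^+\le\theta\}$ and a remainder $S_\theta$. We have $\int_0^1|S_\theta|\,d\theta=|\phi|$. A link $e$ joins the inside to the outside for a set of thresholds of measure at most $w_e/R$.
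- **Restricting to a window** $[\alpha,\alpha+\delta]$ clips all values to this interval and rescales it to $[0,1]$. The result has scale $\delta R$ and order at most $|\phi|/\delta$.
- **Uncrossing** uses the complement $\bar\phi=[1-\phi^+,1-\phi^-]$ and the coordinatewise minimum $\wedge$. Both preserve soft cuts of a given scale. Since $\min(x,y)+\max(x,y)=x+y$,
$$|\phi\wedge\bar\psi|+|\psi\wedge\bar\phi|=|\phi|+|\psi|. \tag{4}$$

**Lemma 6.** Let $P,P'$ be disjoint sets in a graph with link lengths. If they are not joined by $j$ disjoint short paths, there is a soft cut of scale $R$ and order at most $j-1$ with $\phi^+=1$ on $P$ and $\phi^-=0$ on $P'$.

*Proof.* Give each $P$–$P'$ path $p$ the profit $1-w(p)/R$, and maximize the profit of a fractional packing with unit vertex capacities. This is a network flow problem, so it has an integral optimum. That optimum contains at most $j-1$ paths of positive profit, so its value is at most $j-1$.

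The dual gives weights $y_a\ge0$ with $\sum_ay_a\le j-1$ and $y(p)+w(p)/R\ge1$ for every such path. Let $g(a)$ be the least value of $y(p)-y_a+w(p)/R$ over paths $p$ from $a$ to $P'$, or $\infty$ if there is none. Take $\phi^-(a)=\min(1,g(a))$ and $\phi^+(a)=\min(1,g(a)+y_a)$. ∎

### B. Proof of Lemma 1

Put $Q=128h^2q$. Call a set $P$ of $Q$ agents *weak* if $H$ has a soft cut of scale $R/4$ and order at most $4k$ such that $\phi^-=1$ on $P$ and $\{\phi^->0\}$ contains at most half the agents of $H$.

**Claim 1.** Let $P_1,\dots,P_t$ be disjoint weak sets. There is a link set $Z$ with $c(Z)\le64h\operatorname{vol}(H)/R$, and at most $t$ sets $U_i$, such that:

- Each $U_i$ has at most half the agents of $H$ and at most $q$ neighbors in $H-Z$.
- The $U_i$ together contain at least $2qt$ agents of $\bigcup_iP_i$.

*Proof.* **Sampling.** Let $\phi_i$ witness that $P_i$ is weak. The orders sum to at most $4kt$. So at least $tQ/2$ agents $a\in\bigcup_iP_i$ satisfy $\phi_i^+(a)-\phi_i^-(a)\le1/(2h)$ for all $i$. Call these agents *regular*.

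Choose $s\in\{1,\dots,h\}$ and $j\in\{1,\dots,h+1\}$ uniformly. Sample each index $i$ independently with probability $2^{-j}$. For sampled $i$, let $\psi_i$ be $\phi_i$ restricted to the window $[s/h-1/(2h),\,s/h]$. It has scale $R/(8h)$ and order at most $8kh$. Let $D_i$ be the set of agents at which $\psi_i^-=1$ and $\psi_{i'}^+=0$ for all other sampled $i'$.

For a regular agent $a$, let $N_s=|\{i:\phi_i^-(a)\ge s/h\}|$. Since $N_0\le2^h$ and $N_h\ge1$, some $s$ has $N_{s-1}\le2N_s$. Some $j$ has $2N_{s-1}\le2^j<4N_{s-1}$.

Given these choices, consider the event that exactly one index counted by $N_{s-1}$ is sampled, and that this index is counted by $N_s$. Its probability is at least
$$N_s2^{-j}(1-N_{s-1}2^{-j})\ge1/16 .$$
On this event, regularity puts $a$ in some $D_i$. We can therefore fix an outcome in which the $D_i$ contain at least $tQ/(32h(h+1))\ge2qt$ regular agents.

**Uncrossing.** Consider families of soft cuts $\chi_i$, one for each sampled index, of scale $R/(8h)$ and order at most $8kh$, with $\chi_i\le\psi_i$ and $\chi_i^-=1$ on $D_i$. These families form a nonempty compact set. Choose one that minimizes $\sum_i|\chi_i|$ and, subject to that, the sum of all interval endpoints.

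For $i\ne i'$, the cut $\chi_i\wedge\bar\chi_{i'}$ still equals 1 on $D_i$. Its order cannot be less than $|\chi_i|$, by minimality. The same holds with $i,i'$ exchanged, so (4) forces equality in both cases. The second minimization then gives $\chi_i\le\bar\chi_{i'}$. In particular, each agent has $\chi_i^->1/2$ for at most one $i$.

**Rounding.** For each $i$, the thresholds in $[1/2,1)$ with $|S_\theta|\le32kh=q$ have measure at least $1/4$. Choose one uniformly. Let $U_i$ be the inside, and delete all links from it to the outside.

Then $D_i\subseteq U_i\subseteq\{\phi_i^->0\}$, and $U_i$ has at most $q$ remaining neighbors. Each end of a link $e$ can be inside for only one $i$. So $e$ is deleted with probability at most $2\cdot4\cdot8h\,w_e/R$. Some choice of thresholds has the claimed cost. ∎

**Claim 2.** Let $X,U$ be sets of agents in a graph $H'$, where $U$ has at most $q$ neighbors. There is a set $S'$ with $|S'|\le q$ such that $X'=(X\setminus U)\cup S'$ has the following property. Every component of $H'-X'$ either lies in $U$ and has at most $q$ neighbors, or lies in a component of $H'-X$ and has no more neighbors than that component.

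*Proof.* Let $S$ be the set of neighbors of $U$. Menger's theorem gives disjoint paths from $X\cap U$ to $S$ and a separator $S'$ consisting of one agent from each path. We may assume that each path meets $X\cap U$ only at its start and $S$ only at its end. Its interior then lies in $U\setminus X$.

Let $C'$ be a component of $H'-X'$. Suppose first that it contains an agent of $X\cap U$. That agent's component in $H'-S'$ avoids $S$, so it lies in $U$ and equals $C'$. The neighbors of $C'$ are then in $S'$.

Otherwise $C'$ lies in a component $C$ of $H'-X$. Its neighbors in $X\setminus U$ are neighbors of $C$. Any other neighbor $z$ is in $S'$. Either $z$ is the start of its path, or the path runs inside $C$ from its second agent to $z$. In both cases the start is a neighbor of $C$ in $U$. Distinct agents $z$ have distinct starts, which proves the count. ∎

*Proof of Lemma 1.* Start with $X=V(H)$ and with all agents *active*. Repeat the following round while there are active agents.

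1. Choose a maximal family $P_1,\dots,P_t$ of disjoint weak sets of active agents. The leftover active agents form a *settled set*, which has no weak subset.
2. Apply Claim 1 in $H$ and delete its links.
3. In the graph that remains after all deletions so far, apply Claim 2 to each $U_i$ in turn, updating $X$.
4. The new active agents are those of $\bigcup_iP_i\setminus\bigcup_iU_i$ and those added to $X$ in Step 3.

Property (a) holds initially, and both link deletion and Claim 2 preserve it. Every agent of $X$ is always active or in a settled set.

A round starts with at least $tQ$ active agents and ends with at most
$$tQ-2qt+qt=tQ\big(1-1/(128h^2)\big).$$
So there are at most $J=128h^3$ rounds, with total cost $O(h^4)\operatorname{vol}(H)/R$. The final $X$ is covered by at most $J$ settled sets.

Put $\Lambda=JQ+4k$. Suppose $P,P'\subseteq X$ violate (b), and take the soft cut of Lemma 6 with $j=k$. The sets $\{\phi^->1/2\}$ and $\{\phi^+<1/2\}$ are disjoint. After possibly complementing $\phi$ and exchanging $P$ with $P'$, the first has at most half the agents.

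All but at most $4k$ agents of $P$ have $\phi^-\ge3/4$. Hence $Q$ of them lie in one settled set. Restricting $\phi$ to $[1/2,3/4]$ shows that they form a weak set, a contradiction. ∎

### C. Proof of Lemma 2

Start with $F'=F$. Suppose a pair $(P,P')$, with $|P|=j\le|N|$, is linked in $F'$ but not by short paths. Apply Lemma 6 to the graph on $C\cup P\cup P'$.

The thresholds with $|S_\theta|\le j-1$ have measure at least $1/j$. Each link has at most two copies in this graph. So at one of these thresholds, the links from inside to outside have capacity at most $2j\operatorname{vol}(F)/R$. Delete them from $F'$. The set $S_\theta$ now meets every $P$–$P'$ path, so the pair is no longer linked.

It remains to show that this step occurs at most $|N|^2$ times. Give each orientation of each link in $F'$ its own variable. Let $A$, $B$ and $B'$ be the matrices of these variables for arcs from $C$ to $C$, from $N$ to $C$, and from $C$ to $N$, with zeros elsewhere. Define the $|N|\times|N|$ matrix of rational functions
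$$M(F')=B(I-A)^{-1}B'.$$
By the Schur complement formula,
$$\det\begin{pmatrix}I-A&B'_{C,P'}\\ B_{P,C}&0\end{pmatrix}=\pm\det(I-A)\,\det M(F')_{P,P'} .$$
The nonzero terms of the determinant on the left correspond to systems of disjoint paths from $P$ to $P'$, together with disjoint directed cycles in the rest of $C$. Different systems give different monomials. Hence $(P,P')$ is linked in $F'$ exactly when the minor $\det M(F')_{P,P'}$ is nonzero.

Let $\mathfrak p(F')$ be the ideal of polynomials over $\mathbb Q$, in $|N|^2$ indeterminates, that vanish at $M(F')$. It is prime, being the kernel of a homomorphism into a field.

Deleting links sets variables to zero. This is a valid specialization because $\det(I-A)$ has constant term 1. So a deletion can only enlarge $\mathfrak p(F')$. Each of our steps enlarges it strictly, since a new minor vanishes. The polynomial ring has Krull dimension $|N|^2$, so there are at most $|N|^2$ steps. ∎

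### D. Proof of Lemma 5

We use the Gomory–Hu theorem for symmetric submodular functions [27]. For such a function on a finite set $\Omega$, there is a tree on $\Omega$ in which any two elements are separated by an edge whose induced bipartition has minimum value among all bipartitions separating them.

For each pair, fix a coalition $A_i$ that separates it in $G-Z$. Declare each agent *heavy* independently with probability $1/k$. Keep pair $i$ if both its ends are heavy and no member of $A_i$ is. This has probability at least $k^{-2}(1-1/k)^{k-1}\ge1/(\mathrm ek^2)$. Fix an outcome that keeps at least this fraction of the weight.

Let $\Omega=V\cup(E\setminus Z)$. For each agent $a$, let $\Omega_a$ consist of $a$ and its links in $G-Z$. Give a bipartition of $\Omega$ cost $k$ for each heavy $a$ whose set $\Omega_a$ it splits, and cost 1 for each other $a$ whose set it splits. This function is symmetric and submodular.

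In its Gomory–Hu tree, put $a$ in the bags of the smallest subtree containing $\Omega_a$. This is a tree decomposition of $G-Z$. The separator of an edge consists of the agents whose sets are split by that edge.

For a kept pair, take the component of $u_i$ in $G-Z-A_i$, together with all links of $G-Z$ that touch it. This subset of $\Omega$ contains $u_i$, avoids $v_i$, and splits only the sets of members of $A_i$. So some tree edge of value at most $f$ separates $u_i$ from $v_i$.

Contract all tree edges of value greater than $f$, merging their bags. Now all separators have size at most $f$, and each heavy agent is exclusive to a bag. The ends of each kept pair are in different bags, at some tree distance $\ell<n^2$.

Choose $j\in\{1,\dots,2h+1\}$ uniformly. Retain each tree edge independently with probability $2^{-j}$, and contract the others. When $2\ell\le2^j<4\ell$, exactly one edge between the two bags is retained with probability at least $1/8$. So some outcome puts at least a $1/(24h)$ fraction of the kept weight on adjacent bags.

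Select those pairs and contract the edges that none of them uses. Since $24\mathrm e<66$, the lemma follows. ∎

### E. Proof of Theorem 4

**Part (a).** Let $Z$ attain $\sigma$. At least $(\sigma-2)|Z|$ of the agents that it counts are not ends of links in $Z$. For each such $j$, choose an exposed pair of its neighbors, and apply Lemma 5 with unit weights.

If the pair of $j$ is selected, then $j$ lies in both of its bags and hence in their separator. So each tree edge serves at most $f$ pairs. The number $m$ of tree edges therefore satisfies
$$(\sigma-2)|Z|\le66k^3h\,m. \tag{5}$$
We show that $m\le4|Z|(3k\Delta d)^\eta$. Together with (5) and Theorem 3, this proves (a). Assume $m\ge1$, so that every bag has an exclusive agent.

For each end of a link in $Z$, mark one node whose bag contains it. The *interior* of a set of nodes consists of the agents whose bags all lie in that set.

Take a nonempty connected set of unmarked nodes. Its interior is nonempty and touches no link of $Z$. So its neighbors in $G$ lie in the separators of the tree edges leaving the set. The exclusive agent of a marked node is neither in the interior nor one of its neighbors. By $\kappa$-connectivity,
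$$\text{the interior has at least }\kappa\text{ neighbors.} \tag{6}$$

Since $\kappa>f$, every leaf is marked. Cutting the tree at marked nodes and at nodes of degree at least 3 leaves at most $4|Z|$ paths. Call a subpath of one of these a *run*. Its interior is the interior of its set of inner nodes.

A run is *$Y$-clean* if all its separators contain the set $Y$ of agents, and no member of $Y$ is adjacent to its interior. Let $\ell_y\ge1$ be the least upper bound on the number of edges of a $Y$-clean run with $|Y|=y$. If such a run has at least two edges, then (6) gives $\kappa\le2(f-y)$. Hence $\ell_\eta=1$.

Now let $y<\eta$. First consider any run whose separators share a set $Y'$ of $y+1\le f$ agents. For each of the at most $f\Delta$ neighbors of $Y'$, choose one node whose bag contains it, and cut the run at the chosen nodes. The pieces are $Y'$-clean. So the run has at most $(f\Delta+1)\ell_{y+1}\le k\Delta\ell_{y+1}$ edges.

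Next take a $Y$-clean run with $|Y|=y$ and $\ell\ge2$ edges. From the exclusive agent of a middle node, follow a shortest path in $G$ out of the interior. This path has at most $d$ further agents, avoids $Y$ and uses no link of $Z$. It ends in the first or last separator of the run.

The subtrees of its agents therefore cover at least $\lfloor\ell/2\rfloor$ edges of the run. The first agent covers none. By the previous paragraph, each of the others covers at most $k\Delta\ell_{y+1}$. Thus
$$\ell_y\le2k\Delta d\,\ell_{y+1}+1\le3k\Delta d\,\ell_{y+1}.$$
Every run is $\emptyset$-clean, so $m\le4|Z|\ell_0\le4|Z|(3k\Delta d)^\eta$.

**Part (b).** Put $a=\lceil\kappa/2\rceil$ and $N=L^\eta$. Arrange cliques of size $a$ in a cycle as layers $0,\dots,N$, and join consecutive layers completely. Deleting fewer than $2a$ agents removes at most one whole layer, so this graph is $\kappa$-connected.

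Designate one agent in each layer. For $1\le i<\eta$ and $0\le t<L^{\eta-i}$, add a *shortcut* between the designated agents of layers $tL^i$ and $(t+1)L^i$. The maximum degree is at most $3a-1+2(\eta-1)<3f$. Every agent is within distance $\eta L$ of the designated agent of layer 0. Also $n=a(N+1)\le2fL^\eta$.

Let $Z$ be the $a^2$ links between layers $N$ and 0. For $0<x<N$, take all of layer $x$ and one end of each shortcut passing over it. These at most $a+\eta-1=f$ agents separate the earlier layers from the later ones in $G-Z$.

Layers $x-1$ and $x+1$ each keep an agent, because shortcuts exist only when $a\ge2$. So $Z$ exposes a pair of neighbors of every agent in layer $x$. Hence $\sigma\ge(N-1)/a\ge(N-1)/k$, and Theorem 3 completes the proof. ∎
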